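# A Short Proof of the Guarantees for Structural Extrapolated Data Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the guarantees of Zhang et al. (2026) for generating data under a combination of specifications that is absent from training. These are exact recovery when specifications share no features, construction of valid samples when they do, and approximate recovery when few data are discarded. We derive all three from one identity, which follows from Bayes' rule for the selection event. The last two guarantees then hold for any selection mechanism, and approximate recovery comes with an explicit total variation bound. An example with three binary features shows that the model-dependent constant in this bound cannot be dropped.

## 1 Introduction

Generative models are often asked to combine properties that never occur together in their training data. The data alone do not say what such a combination should look like, so any guarantee rests on assumptions. Much of the literature restricts the form of the generator or of the density, for instance to be additive [8, 10].

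Zhang, Sun, Li, Ng, Deka, and Xie [15] restrict a graph instead. In their framework, SEDGE, features generate specifications, and a selection variable decides which samples are observed. Their main result consists of three statements, Theorems 1–3 of [15]. Their argument, the only earlier one we know, first conditions on the unseen combination. It rewrites the resulting distribution through three conditional independence relations, applies Bayes' rule twice to the shared features, and then compares the remaining factors with their observed versions. The case without shared features has a separate derivation.

In this paper, we postpone conditioning until the end. The unnormalized target is already a product over blocks of specifications. We evaluate the same product on the training distribution and observe that selection multiplies each factor by a weight.

We make three contributions. 1) We prove one identity and obtain Theorems 1–3 of [15] from it in a few lines each. 2) We quantify the approximation in their Theorem 3, which is stated there with an unspecified "≈". 3) We show that an error tending to zero with the discarded fraction alone, uniformly over models, is impossible.

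## 2 Initial Thoughts

Suppose that we want an image of a horse that is both striped and jumping, and that the training set shows each property only separately. Stripes depend on the body and the coat. Jumping depends on the body and the legs. Given the body, the coat and the legs are independent.

A natural procedure is to splice. Pick a body from the training set, and then pick two training images with that body. If the first is striped and the second is jumping, combine the coat of the first with the legs of the second. Otherwise, start again.

Run on the whole population, this procedure is exact, because the coat and the legs were independent to begin with. Run on the training set, it differs only in that each pick is biased by its chance of being selected. The three guarantees correspond to this bias being constant, being finite, and being small.

## 3 Structural Extrapolation from One Identity

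We set up the model in Sec. 3.1, illustrate the argument and its limits with two specifications in Sec. 3.2, and state the general results in Sec. 3.3.

### 3.1 Formulation

As in [15], the features $\mathbf X$, the binary specifications $\mathbf Z$, and the selection indicator $S$ form a Bayesian network. The parents of features and of specifications are features, and the parents of $S$ are specifications. The training distribution of $(\mathbf X,\mathbf Z)$ is $p^{\mathcal D}=p(\,\cdot\mid S=1)$. The target is
$$\pi(\mathbf x)=p(\mathbf x\mid \mathbf Z=\mathbf 1).$$

**Assumption 1 (Block structure).** The specifications are partitioned into $\mathbf Z_1,\dots,\mathbf Z_k$. The features are partitioned into possibly empty sets $\mathbf C,\mathbf U_1,\dots,\mathbf U_k$. The $\mathbf U_i$ are mutually independent given $\mathbf C$, and the parents of $\mathbf Z_i$ lie in $(\mathbf C,\mathbf U_i)$.

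This is the structural hypothesis of [15], where the shared features $\mathbf C$ are written $\mathbf X_c$; Appendix C checks the correspondence. It gives
$$p(\mathbf x,\mathbf z)=p(\mathbf c)\prod_{i=1}^k p(\mathbf u_i\mid\mathbf c)\,p(\mathbf z_i\mid \mathbf c,\mathbf u_i).\tag{1}$$

**Assumption 2 (Coverage).** $P(S=1)>0$, $P(\mathbf Z=\mathbf 1)>0$, and $P(\mathbf Z_i=\mathbf 1\mid S=1)>0$ for $i=1,\dots,k$.

**Notations.** Write $A=\{\mathbf Z=\mathbf 1\}$, $A_i=\{\mathbf Z_i=\mathbf 1\}$, and $\mathbf V_i=(\mathbf C,\mathbf U_i)$. For the index $0$, let $A_0$ be the sure event and $\mathbf V_0=\mathbf C$. Define the selection weights
$$s_i=s_i(\mathbf v_i)=P(S=1\mid \mathbf V_i=\mathbf v_i,\,A_i)\in[0,1],\qquad i=0,\dots,k.$$

Features may be discrete or continuous. To give pointwise statements a meaning, we fix the factors in (1), take marginals by integration, and take conditionals by division, with a zero denominator giving the value $0$. The total variation distance between densities is $\mathrm{TV}(\mu,\nu)=1-\int\min(\mu,\nu)$.

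### 3.2 Extrapolation with Two Specifications

Consider three independent features, with $(X_1,X_2)$ generating $Z_1$ and $(X_2,X_3)$ generating $Z_2$. Here $\mathbf C=X_2$. As Proposition 2 will show, splicing produces a density proportional to $\pi\,s_1s_2/s_0$.

**Identifiable case: no common feature.** If $X_2$ is absent, the three weights are constants, and splicing recovers $\pi$.

**Non-identifiable case: a common feature.** If $X_2$ is present, the weights may vary. Reweighting cannot turn a zero of $\pi$ into a positive value, so spliced samples remain valid. Their frequencies, however, may be beyond recovery even when almost nothing is discarded.

**Proposition 1.** *For every $t\in(0,1/2)$, there are two models on this graph, with binary features and satisfying Assumptions 1 and 2, such that:*

- *both have $P(A\mid S=1)=0$ and $P(S=0)=P(S=0\mid Z_i=1)\le 2t$ for $i=1,2$;*
- *they have the same training distribution;*
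- *their targets are at total variation distance $1/(1+2t)$.*

The proof is in Appendix B.5. It supplies an explicit pair of models for the non-identifiability claim in [15, Proposition 2]. It also shows that any distribution computed from $p^{\mathcal D}$ has error above $1/4$ in one of the two models, however small $t$ is.

### 3.3 Extrapolation with Multiple Specifications

Define
$$f(\mathbf x)=p(\mathbf c)\prod_{i=1}^k p(\mathbf u_i,A_i\mid\mathbf c),\qquad g(\mathbf x)=p^{\mathcal D}(\mathbf c)\prod_{i=1}^k p^{\mathcal D}(\mathbf u_i,A_i\mid\mathbf c).\tag{2}$$
By (1), $f(\mathbf x)=p(\mathbf x,A)=P(A)\,\pi(\mathbf x)$. The function $g$ uses only the training distribution, and $\int g\le1$ is the success probability of one round of splicing. Let $q=g/\int g$. In the degenerate case $\int g=0$, let $q(\mathbf x)=p^{\mathcal D}(\mathbf x)$.

**Proposition 2 (Selection identity).** *Under Assumptions 1 and 2,*
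$$P(S=1)\;s_0^{\,k-1}\;g\;=\;s_1\cdots s_k\;f.\tag{3}$$
*This holds at every point with $p^{\mathcal D}(\mathbf c)>0$, and almost everywhere else.*

The next three theorems are numbered as in [15]. The identity and the theorems are proved in Appendices B.1–B.4.

#### 3.3.1 Identifiable Case: No Common Features

**Theorem 1.** *Under Assumptions 1 and 2, if $\mathbf C$ is empty, then $\pi=q$. In particular, $\pi$ is identifiable from the training distribution.*

#### 3.3.2 Non-Identifiable Case: Common Features

**Existence of novel samples.** To build a valid point, it suffices that one value of the shared features has been seen with every block.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $p^{\mathcal D}(\tilde{\mathbf c}\mid A_i)>0$ for $i=1,\dots,k$. Then there are values $\tilde{\mathbf u}_i$ with $p^{\mathcal D}(\tilde{\mathbf u}_i,A_i\mid\tilde{\mathbf c})>0$. For every such choice, the point $\tilde{\mathbf x}=(\tilde{\mathbf c},\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_k)$ satisfies $\pi(\tilde{\mathbf x})>0$.*

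**Conservative solutions.** Up to constant factors, (2) reads
$$\pi(\mathbf x)\propto\frac{\prod_{i=1}^k p(\mathbf v_i\mid A_i)}{p(\mathbf c)^{k-1}},\qquad g(\mathbf x)\propto\frac{\prod_{i=1}^k p^{\mathcal D}(\mathbf v_i\mid A_i)}{p^{\mathcal D}(\mathbf c)^{k-1}}.\tag{4}$$
So $q$ is the conservative solution of [15], with one correction: the denominator there has exponent $1$, which should be $k-1$.

Let $K$ be the least constant such that, almost everywhere,
$$q(\mathbf c)\le K\,p(\mathbf c)\qquad\text{and}\qquad \pi(\mathbf v_i)\le K\,p(\mathbf v_i\mid A_i),\quad i=1,\dots,k.$$
It measures how far extrapolation concentrates on otherwise rare values. It is always finite (Appendix C), so it adds no hypothesis.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $P(S=0)\le\varepsilon$ and $P(S=0\mid A_i)\le\varepsilon$ for $i=1,\dots,k$. Then each of the $k+1$ distributions in the expression (4) for $\pi$ is within total variation distance $\varepsilon$ of its training counterpart. Moreover,*
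$$\mathrm{TV}(q,\pi)\le(2k-1)\,K\,\varepsilon .$$

The first conclusion is approximate identifiability in the sense established by the argument of [15]: the target is a fixed expression in distributions that the data approximately determine. The second bounds the error after substitution and normalization. By Proposition 1, $K$ cannot be replaced by a universal constant.

**Overview of the theory.** Each theorem is a reading of (3). In Theorem 1 the weights are constant. In Theorem 2 the left side is positive, so the right side is too. In Theorem 3 the weights are close to $1$ on average.

## 4 Conclusion and Discussions

The extrapolation guarantees of SEDGE follow from comparing one product before and after selection. The comparison needs no independence relation involving $S$. Such a relation enters only once, to show that the weights are constant when no features are shared.

**Limitations.** The results concern population distributions, with the features, the specifications, and the block structure given. We do not treat finite samples or the auxiliary results of [15] on identifying latent variables. The constant $K$ cannot in general be computed from the training distribution, and we do not claim that the factor $2k-1$ is optimal.

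# Appendices

## A Related Work

**Extrapolation.** The model, the three qualitative guarantees, and the idea of assembling a sample from observed blocks are due to Zhang et al. [15]. Products of the form (4) are older. They appear as Markov combinations in graphical models [3] and as composition rules for diffusion models [9]. Bradley et al. [2] prove that such a rule is correct when conditions act on disjoint independent coordinates, a setting close to Theorem 1. Mahajan et al. [10] and Yi et al. [13] obtain exact extrapolation to affine hulls of observed attributes, under positivity conditions that are not assumed here.

**Selection and stability.** Selection bias and its graphical treatment are studied in [6, 1], and writing a selected density as a reweighted population density is standard [14]. Gaudi et al. [4] point out that partial coverage biases the factors used in composition. Soiffer et al. [11] find that composition magnifies estimation errors when the target lies in low-density regions of the sources, an effect similar to the one measured by $K$. The reweighting inequality (5) below is folklore; see [12, 5] for related bounds. Our contribution is the reduction of the three guarantees to (3), the resulting error bound, and the examples.

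## B Main Proofs for Extrapolated Generation

### B.1 Proof of Proposition 2

Where $p^{\mathcal D}(\mathbf c)>0$, Bayes' rule gives
$$p^{\mathcal D}(\mathbf c)=\frac{s_0}{P(S=1)}\,p(\mathbf c),\qquad p^{\mathcal D}(\mathbf u_i,A_i\mid\mathbf c)=\frac{s_i}{s_0}\,p(\mathbf u_i,A_i\mid\mathbf c).$$
Multiplying these equations gives (3).

Where $p^{\mathcal D}(\mathbf c)=0$, we have $g=0$. Also $\int s_1f\,d\mathbf u_1\cdots d\mathbf u_k\le p(\mathbf c,A_1,S=1)=0$, so the right side of (3) vanishes almost everywhere. ∎

### B.2 Proof of Theorem 1

With $\mathbf C$ empty, $s_0=P(S=1)$. Given $A_i$, selection depends only on the other specification blocks, and by (1) these are independent of $(\mathbf U_i,\mathbf Z_i)$. Hence $s_i=P(S=1\mid A_i)>0$ wherever $f>0$. By (3), $g$ is a positive constant multiple of $f$, so $q=\pi$. ∎

### B.3 Proof of Theorem 2

The hypothesis gives $p^{\mathcal D}(\tilde{\mathbf c})>0$ and $\int p^{\mathcal D}(\mathbf u_i,A_i\mid\tilde{\mathbf c})\,d\mathbf u_i>0$, so each $\tilde{\mathbf u}_i$ exists. At $\tilde{\mathbf x}$, every factor on the left of (3) is positive. Therefore $f(\tilde{\mathbf x})>0$, that is, $\pi(\tilde{\mathbf x})>0$. ∎

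### B.4 Proof of Theorem 3

For a density $\mu$ and a weight $h\in[0,1]$ with $\mathbb E_\mu h>0$, write $\mu^h=h\mu/\mathbb E_\mu h$. Both $\mu$ and $\mu^h$ are at least $h\mu$, so
$$\mathrm{TV}(\mu,\mu^h)\le\mathbb E_\mu[1-h].\tag{5}$$

For $i=0,\dots,k$, reweighting $p(\mathbf v_i\mid A_i)$ by $s_i$ gives $p^{\mathcal D}(\mathbf v_i\mid A_i)$, and
$$\mathbb E[1-s_i\mid A_i]=P(S=0\mid A_i)\le\varepsilon.\tag{6}$$
With (5), this proves the first conclusion.

Put $a=s_1\cdots s_k$ and $b=s_0^{\,k-1}$. If $\int g>0$, then (3) says that $q^b=\pi^a$. By (5) and the triangle inequality,
$$
\begin{aligned}
\mathrm{TV}(q,\pi)&\le\mathbb E_q[1-b]+\mathbb E_\pi[1-a]\\
&\le(k-1)\,\mathbb E_q[1-s_0]+\sum_{i=1}^k\mathbb E_\pi[1-s_i]\;\le\;(2k-1)K\varepsilon .
\end{aligned}
$$
The second step uses $1-\prod_j t_j\le\sum_j(1-t_j)$ for $t_j\in[0,1]$. The third uses (6) and the definition of $K$. If $\int g=0$, then (3) gives $\mathbb E_\pi[1-a]=1$, so the first step holds trivially and the others are unchanged. ∎

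### B.5 Proof of Proposition 1

Let $X_1,X_2,X_3$ be independent bits with means $\alpha,\tfrac12,\beta$, where $\alpha,\beta\in(0,1)$. With $\oplus$ denoting addition modulo $2$, set
$$Z_1=X_1\oplus X_2,\qquad Z_2=1\oplus X_2\oplus X_3,\qquad S=Z_1\oplus Z_2 .$$
Assumptions 1 and 2 hold, and $P(A\mid S=1)=0$.

Selection occurs exactly when $X_1=X_3$. In the training distribution, $X_2$ is therefore a fair bit independent of $(X_1,X_3)$, and this pair equals $(1,1)$ or $(0,0)$ with odds $\alpha\beta:(1-\alpha)(1-\beta)$. Swapping $\alpha$ and $\beta$ leaves this distribution unchanged.

Since $X_2$ is fair, each $Z_i$ is independent of $(X_1,X_3)$. Thus $P(S=0\mid Z_i=1)=P(S=0)\le\alpha+\beta$.

The target is supported on $(0,1,1)$ and $(1,0,0)$, with odds $(1-\alpha)\beta:\alpha(1-\beta)$. These odds are $(1+t):t$ for $(\alpha,\beta)=(t^2,t)$, and $t:(1+t)$ for $(\alpha,\beta)=(t,t^2)$. The two targets are at distance $1/(1+2t)$, and $\alpha+\beta\le2t$ in both models. ∎

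## C Discussion of Conditions and Assumptions

The remarks below relate our statements to those of [15]. The proofs in Appendix B do not use them.

**The block structure (Assumption 1).** In Theorem 1 of [15], the features are divided among the specification blocks, with no sharing and no edges between different groups. The Markov factorization then gives Assumption 1 with $\mathbf C$ empty.

Theorems 2 and 3 of [15] assume that, given $\mathbf C$, the specification blocks are independent and each remaining feature is independent of the features not associated with its block. Read as d-separations, these hypotheses imply Assumption 1, as follows.

Let $\mathbf U_i$ be the parents of $\mathbf Z_i$ outside $\mathbf C$. These sets are disjoint, since a common parent would open a path between two blocks. Sets are d-separated whenever their elements are, and d-separation implies conditional independence [7]. So, given $\mathbf C$, each $\mathbf U_i$ is independent of all the other features jointly. Any leftover features can be added to $\mathbf U_1$.

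The proofs in [15] also use independence of whole blocks, and numerical independence of one feature at a time would not suffice. To see this, take $\mathbf C$ empty and two blocks of four bits. Let $Z_i$ be the parity of block $i$, let $T_i$ be the parity of its first two bits, and set $S=1-Z_1Z_2$. Consider
$$p_\pm(\mathbf x)=2^{-8}\bigl(1\pm Z_1Z_2(-1)^{T_1+T_2}\bigr).$$
The sum of $Z_i(-1)^{T_i}$ over block $i$ is zero when any one bit is fixed, and also when $Z_i$ is fixed. Hence each bit is independent of the other block, and $Z_1$ is independent of $Z_2$. Yet $p_+$ and $p_-$ give the same training distribution and targets with disjoint supports. No point constructed from the data is valid for both.

**The selection mechanism.** Only Appendix B.2 uses the assumption that $S$ depends on $\mathbf Z$ alone. Proposition 2 and Theorems 2 and 3 therefore hold for an arbitrary mechanism $P(S=1\mid\mathbf x,\mathbf z)$. An extension of this kind is asserted without proof in [15, Appendix C].

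**The constant $K$.** From (2),
$$\pi(\mathbf v_i)\le \frac{p(\mathbf v_i\mid A_i)}{P(A)},\qquad \int g\,d\mathbf u_1\cdots d\mathbf u_k\le p^{\mathcal D}(\mathbf c)\le \frac{p(\mathbf c)}{P(S=1)}.$$
So $K$ is finite, including when $\int g=0$. Under the hypotheses of Theorem 3, (3) also gives
$$P(S=1)\int g\;\ge\;\int s_1\cdots s_k\,f\;\ge\; P(A)-\sum_{i=1}^kP(A_i,S=0)\;\ge\;P(A)-k\varepsilon .$$
Thus $K\le1/(P(A)-k\varepsilon)$ whenever $k\varepsilon<P(A)$. For every fixed population $p(\mathbf x,\mathbf z)$, the error is therefore $O(\varepsilon)$ as $\varepsilon\to0$.

When $A$ is never observed, $\varepsilon\ge P(A)$ and this estimate of $K$ does not apply, but $K$ can still be small. Take two specifications with $S=1-Z_1Z_2$, and suppose that $r_i(\mathbf c)=P(Z_i=1\mid\mathbf c)$ lies in $[\delta/2,\delta]$ for some $\delta\le1/2$. Then we may take $\varepsilon=\delta$, and
$$\frac{\pi(\mathbf v_1)}{p(\mathbf v_1\mid A_1)}=\frac{r_2(\mathbf c)}{P(A_2\mid A_1)}\le2,\qquad \frac{q(\mathbf c)}{p(\mathbf c)}\propto\frac{r_1r_2(1-r_1)(1-r_2)}{1-r_1r_2}\in\Bigl[\frac{\delta^2}{16},\,\delta^2\Bigr].$$
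The bound for $\mathbf v_2$ is symmetric. Hence $K\le16$, and Theorem 3 gives $\mathrm{TV}(q,\pi)\le48\delta$, although the target combination is entirely absent from training.
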